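# Receding Horizon Games with a Peak-Load Constraint: Practical Stability without Symmetric Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon games let self-interested prosumers schedule batteries and flexible loads under shared limits on their total load. Hall, Belgioioso, Liao-McPherson and Dörfler established practical stability of this policy for a common electricity price and left non-symmetric prices open. We assume that some steady state satisfies the input and load limits strictly. If the peak-load limit is the only non-redundant coupling constraint, we prove global practical stability for arbitrary individual price rates and every selection of variational equilibria. The game need not be potential or monotone, and no terminal ingredients are used. If a lower limit on the total load can also bind, the conclusion still holds globally for lossless batteries or a monotone stage game. Otherwise it holds locally, except possibly at one value of that limit. The bounds allow small time variations in the data. They are exponential in both time and horizon when the steady-state costate is unique.

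## I. Introduction

Batteries and deferrable loads can relieve a distribution grid, but their owners act on their own electricity bills. Demand-side management (DSM) is therefore naturally modelled as a game with coupling constraints. In a receding horizon game (RHG), the prosumers compute a variational generalized Nash equilibrium (v-GNE) over $N$ steps, apply its first input, and plan again.

Hall et al. [1, Thm. 1] state that, for constant data and identical price rates, the closed loop approaches a neighbourhood of the steady-state equilibrium that shrinks as $N\to\infty$. Identical rates give the game a potential, which reduces the analysis to economic model predictive control (MPC). This reduction fails for individual rates. Dividing each cost by its price slope restores a potential, but it changes the v-GNE when a coupling constraint binds. Even monotonicity is lost once sufficiently many prosumers have different slopes.

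We make three contributions, all for models with a strictly feasible steady state.

1. We prove global practical stability for **all** price rates and leakage rates when the lower limit on the aggregate load is redundant. With a non-redundant lower limit, we prove it for lossless batteries at all price rates, and for leaky batteries whenever the stage game is monotone. In the remaining cases we prove local practical stability, excluding one value of the lower limit.
2. These results hold for every selection of equilibria and tolerate small, arbitrarily revised changes in the forecasts. Robustness of this kind was anticipated in [1] but not proved.
3. If the steady-state costate is also unique, the transient decays exponentially, the offset is exponentially small in $N$, and the gain from the data variation is linear. An example shows that uniqueness cannot be dropped from this statement.

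Several later works treat RHGs without a potential. The certificates of [2] require strong monotonicity and a feasible matrix inequality. Other approaches design terminal costs or constraints [3]–[5], or filter the equilibrium of a strongly monotone game [6]. The long-horizon result of [7] concerns unconstrained games under spectral conditions. Hall, Dörfler and Faulwasser derive turnpike properties from strict dissipativity [8] and give sufficient conditions for practical convergence without terminal ingredients [9]. Our results are specific to the storage model of [1]. For that model they leave the policy unchanged, and the main case assumes neither monotonicity nor dissipativity.

The proofs adapt several classical ideas: testing with sign functions as in $L^1$ theory [10], weighted monotonicity and the associated turnpike argument [11], [12], the local conic structure of polyhedral relations [13], and robustness by compactness [14]. The two main new ingredients are a horizon-independent bound on the total variation of the aggregate load, and a convexity property of the consumption debt along equilibria.

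*Notation.* $\mathcal N_S$ is the normal cone of $S$ and is empty outside $S$. The sign function acts componentwise, with $\operatorname{sgn}0=0$, and $c^+=\max\{c,0\}$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions.

## II. Modelling

We use the model of [1], with each state of charge divided by its positive charging efficiency.

### A. Energy storage and flexible consumption

Prosumer $v\in\{1,\dots,M\}$ chooses a deviation $f^v$ from its nominal consumption and a charging power $s^v$. Its shift state $\zeta^v$ and charge $q^v$ obey
$$\zeta^v_{k+1}=\zeta^v_k+f^v_k,\qquad q^v_{k+1}=\alpha^vq^v_k+s^v_k,\qquad \alpha^v\in[0,1]. \tag{1}$$
The state limits are $\zeta^v\in[\underline\zeta^v,\bar\zeta^v]$ and $q^v\in[0,\bar q^v]$. The input limits are $f^v\in[\underline f^v,\bar f^v]$ and $s^v\in[\underline s^v,\bar s^v]$, where $\underline s^v\le0$.

### B. Load on the grid

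Let $n^v$ be nominal consumption minus generation, and let $L^{\mathcal P}$ be the passive load. The individual and aggregate loads must satisfy
$$l^v=n^v+f^v+s^v\in[0,\bar l^v],\qquad L=L^{\mathcal P}+\sum_vl^v\in[\underline L,\bar L], \tag{2}$$
where $0<\underline L<\bar L$.

### C. Prosumer costs

The stage cost of prosumer $v$ is
$$\ell^v=(\rho_1^vL+\rho_2^v)\,l^v+\gamma_1^v(\zeta^v)^2+\gamma_2^v(q^v)^2, \tag{3}$$
with $\rho_1^v,\gamma_1^v,\gamma_2^v>0$ and $\rho_2^v\ge0$.

Stack the states into $x\in\mathbb R^{2M}$ and the inputs into $u\in\mathbb R^{2M}$, and write $i\in v$ for the two coordinates of prosumer $v$. Then $x_{k+1}=Ax_k+u_k$ with $A=\operatorname{diag}(\alpha_i)$, where $\alpha_i=1$ for shift states. The state limits define a box $X$, and the input and load limits define a polytope $U$.

The stage pseudo-gradient is $(\Gamma x,F(u))$. Here $\Gamma$ is diagonal with entries $2\gamma_1^v,2\gamma_2^v$, and
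$$F_i(u)=\rho_1^v(L+l^v)+\rho_2^v,\qquad i\in v. \tag{4}$$

## III. Game-theoretic MPC

### A. Problem formulation

The data above are the *nominal* data. At each time and each prediction stage, we allow $n^v$, $L^{\mathcal P}$, the price rates, and the input and load limits to differ from their nominal values by at most $\delta$. Write $U_k$, $F_k$, $\ell_k^v$ for the resulting objects. The stage-zero data are the true current data, and all other forecasts may be revised arbitrarily within this tolerance. Theorem 1 of [1] concerns $\delta=0$.

Given the current state $z\in X$ and a horizon $N\ge2$, each prosumer solves
$$\min_{x^v,u^v}\ \sum_{k=0}^{N-1}\ell_k^v\quad\text{s.t.}\quad x_0=z,\quad x_{k+1}=Ax_k+u_k\in X,\quad u_k\in U_k. \tag{5}$$

### B. Solution concept

The constraints are polyhedral. Hence a trajectory from $z$ is a v-GNE of (5) if and only if there are *costates* $\psi_0,\dots,\psi_{N-1}$ with
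$$x_{k+1}=Ax_k+u_k, \tag{6a}$$
$$\psi_k\in F_k(u_k)+\mathcal N_{U_k}(u_k), \tag{6b}$$
$$A\psi_k-\psi_{k-1}\in\Gamma x_k+\mathcal N_X(x_k)\quad(k\ge1), \tag{6c}$$
$$-\psi_{N-1}\in\mathcal N_X(x_N). \tag{6d}$$
Likewise, $(x,u)$ is a v-GNE of the nominal steady-state game if and only if some *steady-state costate* $\psi$ satisfies
$$x=Ax+u,\qquad\psi\in F(u)+\mathcal N_U(u),\qquad(A-I)\psi\in\Gamma x+\mathcal N_X(x). \tag{7}$$

### C. Implementation

At time $t$, the prosumers choose any v-GNE of (5) with $z=z_t$ and apply its first input, so that $z_{t+1}=x_1$. We call every sequence $(z_t)$ obtained in this way a *closed-loop trajectory*. We assume neither uniqueness of the v-GNE nor consistency between successive choices.

## IV. Closed-loop Stability

**Assumption 1.** There are $\hat x\in X$ and $\hat u\in\operatorname{int}U$ with $\hat x=A\hat x+\hat u$.

This assumption does not concern the equilibrium, at which state, input and coupling constraints may all be active. Our first result describes the open-loop equilibria and holds for all price rates and leakage rates.

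**Proposition 1.** *Under Assumption 1 there are $\delta_0,B,C>0$ and $\theta\in(0,1)$ such that the following hold for all $N\ge2$, $\delta\le\delta_0$ and $z\in X$.*

*(i) The game (5) has a v-GNE, and every solution of (6) satisfies $\|\psi_k\|\le B$.*

*(ii) The steady-state game has exactly one v-GNE $(x^*,u^*)$.*

*(iii) If $\delta=0$, every v-GNE satisfies $\sum_{k=1}^{N-1}|L_k-L_{k-1}|\le C$.*

*(iv) If the steady-state costate is unique, every v-GNE satisfies*
$$\|x_k-x^*\|\le C\big(\theta^k\|z-x^*\|+\theta^{N-k}+\delta\big),\qquad 0\le k<N.$$

*Proof.* See Appendices A and B. ∎

Convergence of each plan does not by itself imply convergence of the closed loop, because the prosumers may switch to a different equilibrium at every step. The next theorem covers such switching. Put $L^\circ=L^{\mathcal P}+\sum_v(n^v)^+$.

**Theorem 1.** *Let Assumption 1 hold, together with at least one of the following conditions:*

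*(a) the constraint $L\ge\underline L$ is implied by the individual input and load limits, as happens when $\underline L\le L^{\mathcal P}$;*

*(b) $\alpha^v=1$ for all $v$;*

*(c) $\big(\sum_v\rho_1^v\big)\big(\sum_v1/\rho_1^v\big)\le(M+2)^2$.*

*Then there are $\eta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. For all $N\ge2$, $\delta\le\delta_0$ and $z_0\in X$, every closed-loop trajectory is defined for all $t\ge0$, meets all constraints, and satisfies*
$$\|z_t-x^*\|\le\eta(\|z_0-x^*\|,t)+\gamma(1/N+\delta). \tag{8}$$
*If the steady-state costate is unique, there are $C>0$ and $\theta\in(0,1)$, independent of $N$, $\delta$ and the trajectory, such that*
$$\|z_t-x^*\|\le C\big(\theta^t\|z_0-x^*\|+\theta^N+\delta\big). \tag{9}$$
*If (a)–(c) are replaced by the single condition $\underline L\ne L^\circ$, both conclusions hold for $z_0$ in a neighbourhood of $x^*$ in $X$ that does not depend on $N$ or $\delta$.*

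*Proof.* See Appendices C and D. ∎

Condition (a) describes peak shaving and places no restriction on the price rates or leakage rates. Condition (c) is equivalent to monotonicity of $F$, as shown in Appendix D. For symmetric prices its left-hand side equals $M^2$. Theorem 1 therefore contains [1, Thm. 1] for strictly feasible data.

**Remark 1.** Suppose that nominal consumption with idle batteries satisfies all input and load limits strictly, that is, $0\in\operatorname{int}U$. Then Assumption 1 holds and $\underline L<L^\circ$. Moreover, (7) is solved by $u^*=0$, empty batteries, shift states closest to zero, and $\psi=F(0)$. This costate is unique because $\mathcal N_U(0)=\{0\}$. Hence (9) holds locally for all price rates, and globally under any of (a)–(c).

**Remark 2.** Assumption 1 does not appear in [1], and we do not cover data that violate it. Such data are borderline: if a feasible steady state exists, an arbitrarily small relaxation of the limits defining $U$ restores the assumption. It is also necessary for Proposition 1(i). Without it, tightening those limits by any $\delta>0$ leaves no feasible steady state. The game is then infeasible for large $N$, since time averages of arbitrarily long feasible trajectories accumulate at a feasible steady state.

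## V. Analytical Examples

### A. Peak shaving without monotonicity

Let $M=2m$, with $m$ price slopes equal to $\rho$ and $m$ equal to $2\rho$. Condition (c) reads $9m^2/2\le(2m+2)^2$, so $F$ is not monotone for $M\ge34$.

Take $n^v=1$, $f^v,s^v\in[-\frac12,\frac12]$, $\bar l^v=2$, $L^{\mathcal P}=\underline L=1$ and $\bar L=M+2$. The peak limit is not redundant, condition (a) holds, and $0\in\operatorname{int}U$. Thus (9) holds on all of $X$, for every $m$ and all leakage rates.

### B. A non-unique costate

Let $M=1$, $n=0$, $\alpha=\gamma_1=\gamma_2=\frac12$, $\rho_1=1$ and $\rho_2=0$. Take $f,s,\zeta\in[-1,1]$, $q,l\in[0,1]$, $L^{\mathcal P}=\underline L=1$ and $\bar L=3$. Assumption 1 and conditions (a) and (c) hold. We have $x^*=u^*=0$, and $(\mu,\mu)$ is a steady-state costate for each $\mu\in[0,1]$.

The sequences
$$x_k=\Big(-\frac1{N-1},\,0\Big),\qquad u_k=0,\qquad\psi_k=\frac{N-1-k}{N-1}\,(1,1)$$
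solve (6). The closed loop can therefore remain at distance $1/(N-1)$ from $x^*$ forever, and (9) fails.

## VI. Conclusion

For strictly feasible DSM models whose only non-redundant coupling constraint is a peak-load limit, the RHG is globally practically stable for arbitrary price rates and equilibrium selections. The estimate is exponential when the steady-state costate is unique. Our constants come from compactness arguments and are not explicit. Global stability remains open when a non-redundant lower limit, leaky batteries and a non-monotone stage game occur together.

## References

[1] S. Hall, G. Belgioioso, D. Liao-McPherson, F. Dörfler, "Receding horizon games with coupling constraints for demand-side management," arXiv:2206.01431, 2022.

[2] S. Hall, G. Belgioioso, F. Dörfler, D. Liao-McPherson, "Stability certificates for receding horizon games," arXiv:2404.12165, 2024.

[3] E. Benenati, S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," preprint, 2024.

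[4] F. M. Hante, M. Schmidt, A. Topalovic, "Stabilizing GNEP-based model predictive control: Quasi-GNEPs and end constraints," Optimization Online, 2024.

[5] D. Patra, T. Jain, A. R. Hota, "Robust receding horizon games with additive uncertainty," arXiv:2607.04213, 2026.

[6] T. Tatarenko, A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953, 2026.

[7] G. Salizzoni, S. Hall, B. Nortmann, M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[8] S. Hall, F. Dörfler, T. Faulwasser, "System-theoretic analysis of dynamic generalized Nash equilibria: Turnpikes and dissipativity," preprint, 2025.

[9] S. Hall, F. Dörfler, T. Faulwasser, "Towards closed-loop stability of nonlinear receding horizon games," preprint.

[10] H. Brezis, W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$," *J. Math. Soc. Japan* 25, 1973.

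[11] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica* 33, 1965.

[12] D. Carlson, A. Haurie, "A turnpike theory for infinite-horizon open-loop competitive processes," *SIAM J. Control Optim.* 34, 1996.

[13] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study* 14, 1981.

[14] R. Goebel, R. G. Sanfelice, A. R. Teel, *Hybrid Dynamical Systems*, Princeton University Press, 2012.

The preprints [3], [8] and [9] are cited from memory. No proof below depends on them.

## Appendix

Fix $d>\operatorname{diam}X$. Let $P(\cdot)$ be the projection of $\Gamma^{-1}(\cdot)$ onto $X$. It is continuous, acts coordinatewise, and is nondecreasing in each coordinate. Condition (6c) is equivalent to
$$x_k=P(A\psi_k-\psi_{k-1}). \tag{10}$$
Put $y(\psi)=P((A-I)\psi)$. Each $y_i$ is a nonincreasing function of $\psi_i$, and the last condition in (7) reads $x=y(\psi)$.

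### A. Proof of Proposition 1(i)–(iii)

**(i).** Choose $\delta_0,r>0$ so that, for $\delta\le\delta_0$, the price slopes stay positive and every $U_k$ contains the ball of radius $r$ about $\hat u$. Since $X$ is a box, $Ax+\hat u=Ax+(I-A)\hat x\in X$ for all $x\in X$. The trajectory $(\tilde x_k)$ from $z$ with constant input $\hat u$ is therefore feasible. A v-GNE exists because a continuous variational inequality on a nonempty compact convex set has a solution.

For a solution of (6), put $G_{-1}=0$ and $G_k=\langle\psi_k,x_{k+1}-\tilde x_{k+1}\rangle$. Then $|G_k|\le d\|\psi_k\|$, and $G_{N-1}\le0$ by (6d). Also
$$G_k-G_{k-1}=\langle\psi_k,u_k-\hat u\rangle+\langle A\psi_k-\psi_{k-1},x_k-\tilde x_k\rangle,$$
where the last term is absent for $k=0$. Every $\nu\in\mathcal N_{U_k}(u_k)$ satisfies $\langle\nu,u_k-\hat u\rangle\ge r\|\nu\|$. States and inputs are bounded, so (6b) and (6c) give a constant $c$, independent of $N$, $z$ and $\delta$, with
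$$G_k-G_{k-1}\ge r\|\psi_k\|-c\ge(r/d)|G_k|-c. \tag{11}$$

At a negative minimum of $G$, (11) gives $|G_k|\le cd/r$. A positive maximum occurs at some $k\le N-2$. There, (11) at $k+1$ gives $|G_{k+1}|\le cd/r$ and $G_k\le G_{k+1}+c$. Hence $G$ is uniformly bounded, and the first inequality in (11) bounds $\psi_k$. ∎

Call $(u,\psi)$ a *stage pair* if $\psi\in F(u)+\mathcal N_U(u)$. Let $[\underline u_i,\bar u_i]$ denote the input intervals. Since $U$ is polyhedral, a stage pair has multipliers $\lambda\in\mathcal N_{[\underline L,\bar L]}(L)$ and $\mu^v\in\mathbb R$ such that, with $p^v=\rho_1^vL+\rho_2^v+\lambda$,
$$\mu^v-p^v\in\rho_1^vl^v+\mathcal N_{[0,\bar l^v]}(l^v),\qquad\psi_i-\mu^v\in\mathcal N_{[\underline u_i,\bar u_i]}(u_i)\quad(i\in v). \tag{12}$$

**Lemma 1.** *Let $\Delta$ denote differences between two stage pairs. All $\Delta p^v$ have the same sign, which is the sign of $\Delta L$ if $\Delta L\neq0$. For every nondecreasing $\chi:\mathbb R\to\mathbb R$,*
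$$\sum_{i\in v}\chi(\Delta\psi_i)\Delta u_i\ge\chi(\Delta\mu^v)\Delta l^v\ge\chi(\Delta p^v)\Delta l^v. \tag{13}$$
*In particular,*
$$\langle\operatorname{sgn}\Delta\psi,\Delta u\rangle\ge|\Delta L|. \tag{14}$$

*Proof.* The first claim follows from $\Delta p^v=\rho_1^v\Delta L+\Delta\lambda$ and $\Delta L\,\Delta\lambda\ge0$.

If $\chi(\Delta\psi_i)>\chi(\Delta\mu^v)$, then $\Delta(\psi_i-\mu^v)>0$, so $\Delta u_i\ge0$ by (12). The opposite strict inequality gives $\Delta u_i\le0$. Summing over $i\in v$ proves the first inequality in (13). The second follows in the same way from the first inclusion in (12). Taking $\chi=\operatorname{sgn}$ and summing over $v$ gives (14). ∎

**(ii).** Existence follows as in (i). Every solution of (7) has $u=(I-A)y(\psi)$. For two solutions this gives $\operatorname{sgn}(\Delta\psi_i)\Delta u_i=-|\Delta u_i|$, so $\Delta u=0$ by (14). Finally, $x_i=u_i/(1-\alpha_i)$ if $\alpha_i<1$, and $x_i=P_i(0)$ if $\alpha_i=1$. ∎

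Fix a steady-state costate $\psi^*$ and enlarge $B$ so that $B\ge\|\psi^*\|+1$. Let $L^*$ be the steady-state load, and put $\mathcal B_r=\{x\in X:\|x-x^*\|\le r\}$.

Write $U=\{u:Hu\le h\}$. Along a v-GNE, condition (6b) has the form
$$\psi_k\in F(u_k)+\omega_k'+\mathcal N_{\{u\,:\,Hu\le h+\omega_k''\}}(u_k), \tag{15}$$
where $\omega_k=(\omega_k',\omega_k'')$ satisfies $\|\omega_k\|\le c_0\delta$ for a constant $c_0>0$.

A *path* is a sequence $(x_k,u_k,\psi_k)$ on an integer interval that satisfies (6a) and (6c) between consecutive indices. At every index it also satisfies $x_k\in X$, $\|\psi_k\|\le B$, and (15) with $\|\omega_k\|\le c_0\delta_0$. Its *perturbation* is $\Omega=\sup_k\|\omega_k\|$. An unperturbed path on $\{0,1,\dots\}$ is a *plan*, and an unperturbed path on $\mathbb Z$ is *complete*.

Enumerating active sets shows that (6a), (6c) and (15) define a finite union of closed polyhedra in the variables of two consecutive stages, including $\omega$. All these variables are bounded. We may therefore extract pointwise convergent subsequences of paths, and the limits are paths.

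**Lemma 2.** *Put $y_k=y(\psi_k)$ and $\xi_k=u_k-(I-A)y_k$. On an unperturbed path containing the indices $j<m$,*
$$\sum_{k=j+1}^m|L_k-L_{k-1}|\le\|\xi_j\|_1+\|\xi_m\|_1. \tag{16}$$

*Proof.* Let $\sigma_k=\operatorname{sgn}(\psi_k-\psi_{k-1})$. By (14) and the monotonicity of $y$,
$$|L_k-L_{k-1}|\le\langle\sigma_k,u_k-u_{k-1}\rangle\le\langle\sigma_k,\xi_k-\xi_{k-1}\rangle. \tag{17}$$
Fix $j<k<m$ and one coordinate, whose index we omit. By (10),
$$x_k=P\big((\alpha-1)\psi_k+(\psi_k-\psi_{k-1})\big),\qquad x_{k+1}=P\big((\alpha-1)\psi_k+\alpha(\psi_{k+1}-\psi_k)\big).$$
Consequently,
$$\sigma_k(x_k-y_k)=|x_k-y_k|,\qquad\sigma_{k+1}(x_{k+1}-y_k)=|x_{k+1}-y_k|. \tag{18}$$
Since $\xi_k=(x_{k+1}-y_k)-\alpha(x_k-y_k)$, we obtain
$$\sigma_k\xi_k\le|x_{k+1}-y_k|-\alpha|x_k-y_k|\le\sigma_{k+1}\xi_k.$$
The sum of (17) is thus at most $\langle\sigma_m,\xi_m\rangle-\langle\sigma_{j+1},\xi_j\rangle$. ∎

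**(iii).** This follows from (16), because $u_k\in U$ and $y_k\in X$. ∎

### B. Infinite paths and proof of Proposition 1(iv)

**Lemma 3.** *Consider two bounded sequences satisfying (6a) and (6c), both indexed by $\mathbb Z$ or both by $\{0,1,\dots\}$. Let $W\succeq0$ be diagonal, with $\langle\Delta\psi_k,W\Delta u_k\rangle\ge0$ for all $k$. In the one-sided case assume also that $W\Delta x_0=0$. Then $W\Delta x_k=W\Delta u_k=0$ for all $k$.*

*Proof.* Put $G_k=\langle\Delta\psi_k,W\Delta x_{k+1}\rangle$. Since (6c) holds coordinatewise,
$$G_k-G_{k-1}\ge\langle\Delta\psi_k,W\Delta u_k\rangle+\langle\Gamma\Delta x_k,W\Delta x_k\rangle\ge0.$$
As $G$ is bounded, $W\Delta x_k\to0$ at each infinite end, and hence $G_k\to0$ there. In the one-sided case we also have $G_0=\langle\Delta\psi_0,W\Delta u_0\rangle\ge0$. Thus $G\equiv0$, which proves the claim. ∎

The inequality required in Lemma 3 holds for two stage pairs in each of the following cases.

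- **(M1)** $F$ is monotone. Take $W=I$.
- **(M2)** $\Delta L=0$. Take $W=I$, since then $\langle\Delta F,\Delta u\rangle=\sum_v\rho_1^v(\Delta l^v)^2$.
- **(M3)** Both pairs have $\lambda=0$. Take $W_{ii}=1/\rho_1^v$ for $i\in v$. Then (13) with $\chi=\mathrm{id}$ gives $\langle\Delta\psi,W\Delta u\rangle\ge(\Delta L)^2$.

Call a path *steady* if $(x_k,u_k)\equiv(x^*,u^*)$ and every $\psi_k$ is a steady-state costate. On a steady path, $\xi_k\equiv0$.

**Lemma 4.** *(i) Along every plan, $(x_k,u_k)\to(x^*,u^*)$ and $\xi_k\to0$.*

*(ii) Complete paths, and plans starting at $x^*$, are steady.*

*(iii) For each $\varepsilon>0$ there is $r>0$ such that plans starting in $\mathcal B_r$ satisfy $\|(x_k,u_k)-(x^*,u^*)\|\le\varepsilon$ for all $k$.*

*Proof.* We first show that a complete path with constant load $L'$ is steady. Let $U'=\{u\in U:L=L'\}$. Time averages of the path accumulate at a steady state in $X\times U'$. Hence (7), with $U'$ in place of $U$, has a solution $(x',u',\psi')$. On $U'$ we have $\mathcal N_U\subseteq\mathcal N_{U'}$, and $F$ is monotone there by the computation in (M2). Lemma 3 gives $(x_k,u_k)\equiv(x',u')$.

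If $\alpha_i<1$, boundedness of the costates gives
$$(\alpha_i-1)\psi_{k,i}=(1-\alpha_i)\sum_{j\ge0}\alpha_i^j\,(\alpha_i\psi_{k+j+1,i}-\psi_{k+j,i}).$$
The right-hand side is a convex combination of points of the closed interval $\Gamma_{ii}x_i'+\mathcal N_{X_i}(x_i')$, so it belongs to that interval. If $\alpha_i=1$, the corresponding condition in (7) does not involve the costate. Thus $(x',u',\psi_k)$ solves (7) for every $k$. By Proposition 1(ii), the path is steady.

Now take any plan or complete path. By Lemma 2, $L_k$ converges at each infinite end. Every limit of shifts towards such an end is a complete path with constant load, and is therefore steady. This proves (i), and its analogue as $k\to-\infty$. For a complete path, letting $j\to-\infty$ and $m\to\infty$ in (16) shows that the load is constant. So the path is steady.

For a plan with $x_0=x^*$, prepend the stage pair $(u_{-1},\psi_{-1})=(u^*,\psi^*)$, for which $\xi_{-1}=0$. Condition (6c) may fail at $k=0$. However, the proof of Lemma 2 uses it there only for the first identity in (18). That identity still holds, because $x_0=y(\psi_{-1})$ and $y$ is nonincreasing. Hence (16) holds with $j=-1$, and $L_k\equiv L^*$. Lemma 3 and (M2) give $(x_k,u_k)\equiv(x^*,u^*)$, and the costates are treated as above. This proves (ii).

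If (iii) failed, there would be plans with $x_0\to x^*$, each violating the bound at some index. Along a subsequence these indices are either constant or tend to infinity. In the second case, shift them to zero. The limit is a plan from $x^*$ or a complete path, and it is not steady. This contradicts (ii). ∎

**Proof of Proposition 1(iv).** Let $\psi^*$ be unique, and put $w_k=(x_k-x^*,u_k-u^*,\psi_k-\psi^*)$. Steady paths now have $w\equiv0$. Near any of its points, a finite union of closed polyhedra coincides with a cone with vertex at that point. Hence there is $r_0>0$ with the following scaling property.

**(H)** If $\kappa\ge1$ and a path satisfies $\kappa\|w_k\|\le r_0$ and $\kappa\|\omega_k\|\le r_0$ for all $k$, then $(\kappa w,\kappa\omega)$ also defines a path.

We claim that there is an integer $T\ge1$ such that every path on $\{0,\dots,m\}$ satisfies, for $0\le k\le m-T$,
$$\|w_k\|\le\max\Big\{\tfrac12\max_{j\ge0,\ |j-k|\le T}\|w_j\|,\ \ T\Omega,\ \ T\|x_0-x^*\|\,\mathbf 1_{k<T}\Big\}. \tag{19}$$

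Otherwise, choose a violating path and index $k_T$ for each $T$. Restrict the path to the window in (19), and let $S$ be the maximum of $\|w_j\|$ there. If $S<r_0$, scale by $r_0/S$ using (H). The resulting paths satisfy $\|w_{k_T}\|>r_0/2$, and their perturbations tend to zero.

If $k_T$ is bounded along a subsequence, the initial states tend to $x^*$, and a limit is a plan from $x^*$. Otherwise, shifting by $k_T$ gives a complete limit path. In both cases the limit has $w\not\equiv0$, which contradicts Lemma 4(ii). This proves the claim.

Starting from $k$, apply (19) repeatedly. Whenever its first term is the largest, move to a maximizing index $j$. Each move gains a factor $\frac12$ and changes the index by at most $T$. Stop when another term is the largest, or when the index exceeds $m-T$, where we use the boundedness of $w$. If the process never stops, then $w_k=0$. With $\theta=2^{-1/T}$ we obtain, for every path on $\{0,\dots,m\}$,
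$$\|w_k\|\le C_1\big(\theta^k\|x_0-x^*\|+\theta^{m-k}+\Omega\big). \tag{20}$$
Taking $m=N-1$ proves (iv). ∎

### C. Consumption debt under a peak-load limit

For a fixed prosumer we omit $v$, and we write $a$ and $b$ for the costates of $\zeta$ and $q$. Assumption 1 gives $\underline f<0<\bar f$ and $\bar s>0$. If $\lambda\ge0$, then $p>0$, and (10) and (12) yield the following rules.

- **(R1)** If $a>\mu$ then $f=\bar f$, and if $a<\mu$ then $f=\underline f$. The same holds for $b$ and $s$. In particular, $f>0$ implies $a\ge\mu$, $f<0$ implies $a\le\mu$, and $s>0$ implies $b\ge\mu$.
- **(R2)** If $l>0$, then $\mu>0$.
- **(R3)** If $\zeta_k>\zeta^*$ then $a_k>a_{k-1}$. If $\zeta_k<\zeta^*$ then $a_k<a_{k-1}$. If $q_k>0$ then $\alpha b_k>b_{k-1}$.

Apply these rules to a solution of (7) with $\lambda\ge0$. If $q^*>0$, then $\alpha<1$, $b<0$ and $s^*>0$. Hence $\mu<0$, $l^*=0$ and $n=-s^*<0$. If $q^*=0$, then $l^*=n\ge0$. In both cases $l^*=n^+$. Every feasible steady state, including $(\hat x,\hat u)$, has $l\ge n^+$. We conclude that
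$$\lambda\ge0\text{ at a solution of (7)}\quad\Longrightarrow\quad L^*=L^\circ<\bar L,\ \text{ and }\ q^{v*}>0\iff n^v<0. \tag{21}$$

Under condition (a), the lower aggregate limit can be omitted from the description of $U$. We then choose $\lambda\ge0$ in every stage pair, with $\lambda=0$ whenever $L<\bar L$.

**Lemma 5.** *Assume (a), and fix a plan and a prosumer.*

*(i) If $n<0$, then either $\mu_k\le0$ for all $k$, or $f_0\ge\min\{-n,\bar f\}$.*

*(ii) If $n\ge0$, the debt $D_k=(\zeta^*-\zeta_k)^+$ satisfies, for $k\ge1$,*
$$D_{k+1}-2D_k+D_{k-1}\ge\mathbf 1_{p_k<p_{k-1}}\,(l_{k-1}-l_k). \tag{22}$$

*Proof of (i).* Here $q^*>0$, $s^*>0$ and $\alpha<1$. If $q_j>0$ for all $j>k$, then $b_k<0$, since otherwise (R3) would contradict the boundedness of $b$. By Lemma 4(i) and (R1), we get $\mu_k\le b_k<0$ for large $k$. So if some $\mu_k$ is positive, the sequence attains a positive maximum $\mu_m$.

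Suppose $s_m>0$. Then $q_{m+1}>0$ and $b_{m+1}>b_m\ge\mu_m\ge\mu_{m+1}$, so $s_{m+1}=\bar s>0$. By induction, $q_j>0$ for all $j>m$. This contradicts $b_m>0$. Therefore $s_m\le0$, which gives $f_m\ge-n>0$ and $a_m\ge\mu_m$.

If $\zeta_{m+1}>\zeta^*$, then (R3) and (R1) give inductively $a_j>\mu_m$ and $f_j=\bar f$ for all $j>m$. This is impossible because $\zeta$ is bounded. Thus $\zeta_m<\zeta_{m+1}\le\zeta^*$.

If $m=0$ we are done. Otherwise $a_{m-1}>a_m\ge\mu_{m-1}$, so $f_{m-1}=\bar f$ and $\zeta_{m-1}<\zeta^*$. Continuing backwards gives $f_0=\bar f$.

*Proof of (ii).* Let $\Delta$ denote stage $k$ minus stage $k-1$, and let $\chi=-\mathbf 1_{(-\infty,0)}$. By (R3), $\chi(\Delta a)$ is a subgradient of $(\zeta^*-\cdot)^+$ at $\zeta_k$. With (13), this gives
$$D_{k+1}-2D_k+D_{k-1}\ge\chi(\Delta a)\Delta f\ge\chi(\Delta p)\Delta l-\chi(\Delta b)\Delta s.$$
This proves (22) if $\Delta b\ge0$. It also proves (22) if $q_k=0$, because then $\Delta s=q_{k+1}+\alpha q_{k-1}\ge0$.

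It remains to treat $q_k>0$ and $b_k<b_{k-1}$. We show that then $\zeta_k>\zeta^*$ and $l_{k-1}\le l_k$. This makes the left side of (22) nonnegative and the right side nonpositive.

By (R3), $b_k<b_{k-1}<\alpha b_k$, so $\alpha<1$ and $b_k<b_{k-1}<0$. Let $y_j$ denote the battery coordinate of $y(\psi_j)$. By (18), $y_k\ge q_k>0$. By Lemma 4(i) and $s^*=0$, we have $y_j\to0$. Hence $b_j>b_k$ for large $j$, and $\min_{j\ge k-1}b_j$ is attained at some $m\ge k$.

At this index, (18) gives $q_{m+1}\ge y_m\ge q_m$. Hence $s_m\ge(1-\alpha)y_m\ge(1-\alpha)y_k>0$. By (R1) and (R2), $\mu_m\le b_m<0$ and $l_m=0$. Therefore
$$f_m=-n-s_m<0,\qquad a_m\le\mu_m\le b_m<0.$$
We also have
$$j\ge k-1\ \text{ and }\ a_j<b_m\quad\Longrightarrow\quad f_j\le0. \tag{23}$$
Indeed, $f_j>0$ would give $\mu_j\le a_j<b_m\le b_j$. Then $s_j=\bar s>0$ and $l_j>0$, although $\mu_j<0$. This contradicts (R2).

If $\zeta_{m+1}<\zeta^*$, then (R3) and (23) give inductively $a_j<b_m$ and $\zeta_j\le\zeta_{m+1}$ for all $j>m$. This contradicts $\zeta_j\to\zeta^*$. So $\zeta_m>\zeta_{m+1}\ge\zeta^*$.

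Now (R3) gives $a_{m-1}<a_m\le b_m$, and (23) gives $\zeta_{m-1}\ge\zeta_m$. Continuing backwards yields $\zeta_k>\zeta^*$ and $a_{k-1}<0$.

Finally, either $l_{k-1}=0$, or $\mu_{k-1}>0>\max\{a_{k-1},b_{k-1}\}$. In the second case both inputs are at their lower limits. In either case $l_{k-1}\le l_k$. ∎

### D. Proof of Theorem 1

Recursive feasibility follows from Proposition 1(i). We first analyse the closed loop with an infinite horizon and then return to finite horizons.

A *limit orbit* is a sequence $(z_t)_{t\ge0}$ such that, for each $t$, some plan has $(x_0,x_1)=(z_t,z_{t+1})$. A *$\tau$-orbit* is defined in the same way, using paths on $\{0,\dots,m\}$ with $m\ge1/\tau$ and $\Omega\le\tau$. Closed-loop trajectories are $\tau$-orbits for $\tau=\max\{1/(N-1),c_0\delta\}$. Pointwise limits of $\tau$-orbits as $\tau\to0$ are limit orbits.

**1. Limit orbits.** We prove two properties.

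- **(S)** For each $\varepsilon>0$ there is $r>0$ such that limit orbits from $\mathcal B_r$ stay in $\mathcal B_\varepsilon$.
- **(A)** Limit orbits from $Y$ converge to $x^*$. Here $Y=X$ under (a), (b) or (c), and $Y$ is a small ball $\mathcal B_r$ in the local case.

We use two observations.

*(O1)* Tails of plans are plans. So if the state sequence of a plan is uniquely determined from each state that it visits, every limit orbit from its initial state follows it. By Lemma 4(i) and (iii), such uniqueness near $x^*$ implies (S), and implies (A) on a small ball.

*(O2)* Let $E\ge0$ be continuous with $E(x^*)=0$. Suppose that $k\mapsto E(x_k)$ is convex along each plan generating a limit orbit. Then $E(z_t)$ decreases to zero.

To see (O2), note that a convex sequence tending to zero is nonincreasing. Thus $E(z_t)$ decreases to some $E_\infty$. A limit of the generating plans has $E(x_0)=E(x_1)=E_\infty$. By convexity, $E(x_k)\ge E_\infty$ for all $k$ on that plan, so $E_\infty=0$ by Lemma 4(i).

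*Case (c).* Put $e_v=\sqrt{\rho_1^v}\,\Delta l^v$, $g_v=\sqrt{\rho_1^v}$ and $g'_v=1/\sqrt{\rho_1^v}$. Then
$$\langle\Delta F,\Delta u\rangle=\|e\|^2+\langle g,e\rangle\langle g',e\rangle.$$
For $M\ge2$, the least eigenvalue of this quadratic form is $1+\frac12(M-\|g\|\|g'\|)$. So (c) is equivalent to monotonicity of $F$, and for $M=1$ both hold trivially. Lemma 3 with (M1), followed by (O1) and Lemma 4(i), gives (S) and (A).

*Case (b).* Here $A=I$ and $y\equiv x^*$. By (18), $\sigma_k$ is a subgradient of $E=\|\cdot-x^*\|_1$ at $x_k$. Hence (14) gives
$$E(x_{k+1})-2E(x_k)+E(x_{k-1})\ge\langle\sigma_k,u_k-u_{k-1}\rangle\ge0.$$
Now (O2) gives (S) and (A).

*Case (a).* By (21) and Lemma 4(iii), plans starting near $x^*$ have $\lambda_k\equiv0$. Lemma 3 with (M3), followed by (O1), gives (S).

For (A), fix a limit orbit and its generating plans. Consider first a prosumer with $n^v<0$. Its shift state is bounded, so Lemma 5(i) shows that some generating plan has $\mu_k^v\le0$ for all $k$. On that plan $l^v_k\equiv0$.

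Compare the tail of this plan with the next generating plan, marked by primes. By (13) and (R2), at every stage
$$\sum_{i\in v}\Delta\psi_i\,\Delta u_i\ge(\mu'^v-\mu^v)\,l'^v\ge0.$$
Apply Lemma 3 with $W$ selecting the coordinates of $v$. It shows that this prosumer follows the tail. Repeating the comparison with successive tails of the same plan gives $l^v\equiv0$ in all later generating plans.

After finitely many steps this holds for every prosumer with $n^v<0$. Define
$$E(x)=\sum_{v:\,n^v\ge0}(\zeta^{v*}-\zeta^v)^+.$$
Sum (22) over these prosumers. The other loads are constant, so the sign statement in Lemma 1 gives, along all later generating plans,
$$E(x_{k+1})-2E(x_k)+E(x_{k-1})\ge(L_{k-1}-L_k)^+. \tag{24}$$
By (O2), $E(z_t)\to0$. Summing (24) over $k>j$ also gives
$$L_j-L^*\le E(x_j)-E(x_{j+1})\le E(x_0).$$

Once $E(z_t)<\bar L-L^*$, every subsequent generating plan therefore has $\lambda_k\equiv0$. By Lemma 3 with (M3), each has the same states as the tail of its predecessor. From then on the orbit follows a single plan, and Lemma 4(i) gives (A).

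*Local case.* If $\underline L<L^*<\bar L$, plans starting near $x^*$ have $\lambda_k\equiv0$. Lemma 3 with (M3), followed by (O1), gives (S) and (A).

Otherwise $L^*$ equals one of the limits. Since $\underline L\ne L^\circ$, (21) shows that no solution of (7) admits $\lambda=0$. We claim that plans starting near $x^*$ have $L_k\equiv L^*$.

If not, take plans with $x_0\to x^*$, each having a stage with $L_k\ne L^*$. By Lemma 4(iii), these stages eventually satisfy $\underline L<L_k<\bar L$, so they have $\lambda_k=0$. The tails starting at these stages accumulate at a plan from $x^*$, which is steady. Its first stage admits $\lambda=0$, because the normal cone of the individual constraints has a closed graph. This is a contradiction. Lemma 3 with (M2), followed by (O1), gives (S) and (A).

**2. Proof of (8).** We first establish the following statement.

**(U)** For each $\varepsilon>0$ there are $r,\tau>0$ and $T\in\mathbb N$ such that every $\tau$-orbit from $Y$ lies in $\mathcal B_\varepsilon$ for $t\ge T$. If it starts in $\mathcal B_r$, it lies in $\mathcal B_\varepsilon$ for all $t\ge0$.

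By (S), choose $r$ so that $\mathcal B_r\subseteq Y$ and limit orbits from $\mathcal B_r$ stay in $\mathcal B_{\varepsilon/2}$. There are $T$ and $\tau$ such that every $\tau$-orbit from $Y$ visits $\mathcal B_r$ at some time in $\{1,\dots,T\}$. Otherwise, compactness would give a limit orbit violating (A). By compactness again, we can decrease $\tau$ so that $\tau$-orbits from $\mathcal B_r$ stay in $\mathcal B_\varepsilon$ up to time $T$. Restarting at each visit proves (U).

Apply (U) with $\varepsilon_j=2^{-j}d$ for $j\ge1$, choosing $r_j\downarrow0$, $\tau_j\downarrow0$ and $T_j\uparrow\infty$. Define
$$g_1(r)=\inf\{\varepsilon_j:r\le r_j\},\quad g_2(t)=\inf\{\varepsilon_j:t\ge T_j\},\quad g_3(\tau)=\inf\{\varepsilon_j:\tau\le\tau_j\},$$
with $\inf\emptyset=d$. Every $\tau$-orbit from $Y$ satisfies
$$\|z_t-x^*\|\le\sqrt{g_1(\|z_0-x^*\|)\,g_2(t)}+g_3(\tau).$$
The functions $g_1$ and $g_3$ are bounded, nondecreasing and vanish in the limit at zero, so they have majorants in $\mathcal K$. Likewise, $g_2$ has a continuous majorant decreasing to zero. This proves (8).

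**3. Proof of (9).** Let the steady-state costate be unique, and translate $x^*$ to the origin. Put $m=N-1$ and $\vartheta=\theta^{m/2}+c_0\delta$, with $\theta$ as in (20). The v-GNE chosen at time $t$ satisfies
$$\|w_k\|\le C_1(\|z_t\|+\vartheta),\qquad0\le k\le\lfloor m/2\rfloor. \tag{25}$$

Set $\varepsilon=r_0/(2C_1)$. Two applications of (U) give $r,\tau,T$ such that $\tau$-orbits from $\mathcal B_r\subseteq Y$ stay in $\mathcal B_\varepsilon$, and $\tau$-orbits from $Y$ lie in $\mathcal B_{r/2}$ for $t\ge T$. Choose $K$ with $r/K\le\min\{\tau,\varepsilon,r_0\}$.

We may assume $\lfloor m/2\rfloor\ge1/\tau$ and $K\vartheta\le r$. In all other cases $\vartheta$ is bounded below by a positive constant, and (9) follows from the boundedness of $X$.

Let $\|z_0\|\le r$, and put $R=\max\{\|z_0\|,K\vartheta\}$ and $\kappa=r/R\ge1$. We show by induction that $(\kappa z_t)$ is a $\tau$-orbit from $\mathcal B_r$.

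Suppose $\|\kappa z_t\|\le\varepsilon$, which holds at $t=0$ because $r$ may be taken at most $\varepsilon$. By (25), $\kappa\|w_k\|\le C_1(\varepsilon+r/K)\le r_0$ on the first half of the chosen v-GNE. Its scaled perturbation is at most $r/K$. By (H), the scaled half is a path that makes $(\kappa z_t,\kappa z_{t+1})$ a step of a $\tau$-orbit. Any finite sequence of such steps extends to a $\tau$-orbit, by Proposition 1(i). Hence $\|\kappa z_{t+1}\|\le\varepsilon$, which completes the induction.

It follows that $\|z_t\|\le(\varepsilon/r)R$ for all $t$, and that $\|z_T\|\le R/2$. Restarting at multiples of $T$ gives
$$\|z_t\|\le\frac\varepsilon r\max\big\{2^{-\lfloor t/T\rfloor}\|z_0\|,\ K\vartheta\big\}.$$

If instead $z_0\in Y$ and $\|z_0\|>r$, the closed loop is itself a $\tau$-orbit, so $z_T\in\mathcal B_{r/2}$. Before time $T$ we have $\|z_t\|\le(d/r)\|z_0\|$, and from time $T$ the previous bound applies. This proves (9), with rate $\max\{\theta^{1/2},2^{-1/T}\}$. ∎
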